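\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions}{Assumptions}
\DeclareMathOperator{\E}{E}
\newcommand{\s}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\pA}{A^{\mathrm p}}

\title{Survival strategies in a market with exogenous assets\\
and long-lived assets with endogenous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

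\begin{document}
\maketitle

\begin{abstract}
Zhitlukhin (2021) found a strategy that keeps a non-vanishing share of wealth
in a market with exogenously priced assets and short-lived endogenously priced
assets, and left the case of long-lived assets open. We construct such a
strategy for long-lived assets, assuming that either the agents' common
consumption rate or the rate at which holdings are diluted is bounded away from
zero. The short-lived case is included. Portfolio constraints may be imposed on
the exogenous assets, but must not depend on the agents' actions. The strategy
observes neither the endogenous prices nor any agent's wealth. Against
arbitrary competitors, it also secures the highest order of growth of absolute
wealth that any strategy can guarantee. With neither consumption nor dilution,
we show that a survival strategy may fail to exist when agents move
simultaneously, and that it does exist if there is one exogenous asset and the
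discounted dividends are summable.
\end{abstract}

\section{Introduction}

This paper studies how an investor can avoid being driven out of a market in
which prices depend on what the investors do. When prices are exogenous, it is
enough to use the log-optimal strategy \citep{Kelly56,AlgoetCover88}. When they
are endogenous, the investor has to guard against competitors who move the
prices. A strategy is called \emph{survival} if its share of the total wealth
stays bounded away from zero whatever the competitors do.

\citet{Zh21} considered a discrete-time market with \emph{exogenous} assets,
whose returns are given, and \emph{endogenous} assets, whose dividends are
given and whose prices clear the market. His main theorem provides a strategy,
depending on the current total wealth of the agents, for which the logarithm of
the wealth share is a submartingale. Hence this strategy survives. The
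endogenous assets in that theorem expire after one period, and the extension to
long-lived assets, such as stocks, was posed as an open problem. The difficulty
is that the return on a long-lived asset includes its resale price, which the
competitors influence after the asset has been bought. Through the exogenous
assets they also influence the future total wealth, and with it the worth of
all future dividends.

We treat this problem in a model where every agent reinvests a fraction
$\rho_t$ of wealth and consumes the rest, and a unit of endogenous asset $n$
bought at time $t-1$ turns into $\delta_t^n\in[0,1]$ units at time $t$.
Short-lived assets have $\delta^n_t=0$ and stocks have $\delta^n_t=1$. Our main
assumption is that $\rho_t\delta_t^n\le\kappa$ for some constant $\kappa<1$. We
assume no integrability, stationarity or Markov property. The exogenous assets
may be subject to constraints of the type used by \citet{Zh21}, provided that
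these do not depend on the agents' actions. For the endogenous assets, the only
restrictions are that they cannot be sold short or bought on credit.

Our first main result (Theorems~\ref{th-existence} and~\ref{th-main}) is a
survival strategy for this model. An agent should compute a fictitious
\emph{reference market}, in which everybody holds a growth optimal portfolio at
all times, and then use the proportions of that market without ever correcting
them for what happens in the actual one. We prove that the reference market
exists and that its total wealth $\hat W_t$ is determined by $\hat W_0$. If one
agent follows it, then this agent's wealth and the actual total wealth both stay
within finite random multiples of $\hat W_t$. Moreover, the actual prices
approach the reference prices on the scale of $\hat W_t$.

Two features of this result are new even for short-lived assets. First, the
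total wealth need not be observed. Second, absolute wealth is controlled:
$\hat W_t$ is the highest order of growth that can be guaranteed. By contrast,
competitors can drive the wealth of the strategy of \citet{Zh21} to zero in a
market where $\hat W_t\equiv1$. For short-lived assets we obtain both features
under constraints on the endogenous assets as well
(Proposition~\ref{prop-short}). We do not claim that the logarithm of the wealth
share is a submartingale. With long-lived assets and simultaneous moves this is
in general impossible (Example~\ref{ex-no-rgo}).

Our second main result (Theorem~\ref{th-boundary}) concerns the case
$\rho_t=\delta^n_t=1$. In a market consisting of cash and a perpetuity, no
strategy guarantees survival when the agents move simultaneously, so the
assumption $\kappa<1$ cannot be dropped. On the other hand, we give an explicit
survival strategy when there is one exogenous asset and the dividends
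discounted by it have a finite sum.

Let us describe the closest earlier work. The study of market selection of
portfolio rules goes back to \citet{BlumeEasley92}. For short-lived assets,
survival strategies were found by \citet{Amir13} without exogenous assets, by
\citet{DZ20} with a bank account, and by \citet{Zh21} with general exogenous
assets. For long-lived assets they were found by \citet{Amir11} and
\citet{Evst20}, under conditions of the same kind as $\kappa<1$ but without
exogenous assets. \citet{Belkov20} include a risk-free asset, but tie the
payoffs to the amount invested in it, which reduces their model to one without
such an asset. \citet{AnufrievDindo10} and \citet{Evst11} combine long-lived and
risk-free assets and study steady states and local stability. More recent papers
deal with endogenous payoffs \citep{Evst23}, the characterization of survival
strategies \citep{TZ}, and a continuous-time market of infinitesimal agents with
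perishable dividends \citep{Zh22}. We know of no earlier result on survival
against arbitrary competitors in a market with both exogenous assets and
long-lived assets paying exogenous dividends.

The proofs use several known ideas. The reference market is an equilibrium in
the spirit of \citet{Lucas78}, and its one-period version is due to
\citet{Zh21}. The use of $1/\hat W_t$ as a deflator comes from the theory of
num\'eraire portfolios \citep{KK07}. Bounding logarithmic returns by relative
entropy follows \citet{Amir13} and \citet{DZ20}, and correcting the logarithm of
wealth by an entropy term to account for resale follows \citet{Amir11}. The new
ingredients are a penalty for the gap between the actual and the reference
wealth, which makes it unnecessary to close this gap, and an entropy contraction
argument for the existence of the reference market.

Section~\ref{sec-model} sets up the model, Section~\ref{sec-results} states the
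results, and Section~\ref{sec-proofs} proves them.

\section{The model}
\label{sec-model}

\subsection{Notation}
For vectors $x,y$ we write $\s xy$ for the scalar product, $xy$ for the
coordinatewise product, and $|x|$, $\|x\|$ for the $\ell^1$ and $\ell^2$ norms.
Let $e=(1,\ldots,1)$. For $u>0$ and non-negative vectors $x,y$, put
\[
\psi(u)=u-1-\ln u,\qquad
D(x,y)=\sum_n\Bigl(x^n\ln\frac{x^n}{y^n}-x^n+y^n\Bigr).
\]
A term of this sum equals $y^n$ if $x^n=0$, and $+\infty$ if $x^n>0=y^n$. The
function $\psi$ and all terms of $D$ are non-negative.

We work on a complete probability space with a filtration $(\F_t)_{t\ge0}$ such
that $\F_0$ contains the null sets. The conditional expectation given $\F_t$ is
denoted by $\E_t$. It is defined whenever the positive or the negative part has
a finite conditional expectation. Relations between random variables hold
almost surely.

\subsection{Investors and assets}
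There are $M$ agents, $N_1$ exogenous assets and $N_2$ endogenous assets. The
data of the model are the following adapted sequences:
\begin{itemize}[itemsep=0pt]
\item the gross returns $X_t\in(0,\infty)^{N_1}$ of the exogenous assets, $t\ge1$;
\item the dividends $Y_t\in\R_+^{N_2}$ of the endogenous assets, $t\ge1$;
\item the retention factors $\delta_t\in[0,1]^{N_2}$, $t\ge1$;
\item the reinvestment rate $\rho_t\in(0,1]$, $t\ge0$, common to all agents.
\end{itemize}
Each endogenous asset is in unit supply. A unit of asset $n$ bought at time $t$
pays $Y_{t+1}^n$ and becomes $\delta_{t+1}^n$ units, which can be sold at time
$t+1$. The rest of the supply is sold by an issuer outside the model. Thus
$\delta_t^n<1$ may describe expiry, depreciation or dilution by new issues.

Agent $m$ starts with non-random wealth $v_0^m>0$. At time $t$ the agent invests
the amount $\rho_tv_t^m$ in proportions $h_t^m=(\alpha_t^m,\beta_t^m)$ taken
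from the set
\[
C_t=\{(\alpha,\beta)\in A_t\times\R_+^{N_2}:\s e\alpha+|\beta|=1\}.
\]
Here $\alpha$ refers to the exogenous assets and $\beta$ to the endogenous ones.
The constraint set $A_t$ is described below. The prices $p_t$, the holdings
$y_t^m$ and the wealth satisfy, with $0/0=0$,
\begin{gather}
p_t=\rho_t\sum_m v_t^m\beta_t^m,\qquad
y_t^{m,n}=\frac{\rho_tv_t^m\beta_t^{m,n}}{p_t^n},\label{prices}\\
v_{t+1}^m=\rho_tv_t^m\s{\alpha_t^m}{X_{t+1}}
+\s{y_t^m}{Y_{t+1}+\delta_{t+1}p_{t+1}}.\label{wealth}
\end{gather}
For $\rho_t=1$ and $\delta_t=0$ these are the equations of \citet{Zh21}.

A strategy chooses $h_t^m$ as a measurable function of the information in
$\F_t$, the initial wealth, and the agents' past and possibly current actions.
We call it a \emph{simultaneous-move} strategy if it does not use current
actions. We call it \emph{basic} if it is a fixed adapted sequence, and so does
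not react to the market at all. A strategy profile is feasible if it is realized
by some adapted sequences $h_t^m\in C_t$. Our survival results are proved for
arbitrary adapted sequences of the competitors' proportions, so they apply to
every feasible profile.

\subsection{Portfolio constraints and assumptions}
The set $A_t\subseteq\R^{N_1}$ is an $\F_t$-measurable random set, equal to the
intersection of a non-empty closed convex cone with
$\{\alpha:0\le\s e\alpha\le1\}$. Let $\P_t$ be the regular conditional
distribution of $(X_{t+1},Y_{t+1})$ given $\F_t$.

\begin{assumptions}
With probability one, for all $t\ge0$:
\begin{enumerate}[label=(A.\arabic*),leftmargin=*,itemsep=0.2em]
\item\label{A1} $\P_t(\s\alpha{X_{t+1}}\ge0)=1$ for every $\alpha\in A_t$;
\item\label{A2} $\P_t(\s\alpha{X_{t+1}}+|Y_{t+1}|>0)=1$ for some $\alpha\in A_t$;
\item\label{A3} there is an $\F_t$-measurable compact convex set
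$\pA_t\subseteq A_t$ such that for every $\alpha\in A_t$ some $\alpha'\in\pA_t$
satisfies $\s e{\alpha-\alpha'}=0$ and $\P_t(\s{\alpha-\alpha'}{X_{t+1}}=0)=1$;
\item\label{A4} $\rho_{t+1}\delta_{t+1}^n\le\kappa$ for all $n$, where
$\kappa\in[0,1)$ is a constant.
\end{enumerate}
\end{assumptions}

Conditions \ref{A1}--\ref{A3} follow from the assumptions of \citet{Zh21}, where
$\pA_t$ is obtained by projecting out the null investments and its compactness
expresses the absence of unbounded arbitrage. They always hold if
$A_t=\{\alpha\ge0:|\alpha|\le1\}$. Condition \ref{A4} is in force everywhere
except in Theorem~\ref{th-boundary}.

Substituting \eqref{wealth} into \eqref{prices} gives an affine fixed-point
equation for $p_{t+1}$ with non-negative coefficients. The $n$-th column sum of
its matrix is
\begin{equation}
\rho_{t+1}\delta_{t+1}^n\sum_m|\beta_{t+1}^m|\,y_t^{m,n},\label{column}
\end{equation}
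which is at most $\kappa$. Hence prices and wealth are uniquely defined, adapted
and non-negative.

\section{Main results}
\label{sec-results}

\subsection{The notion of optimality}
We take the point of view of agent 1. Let $W_t=\sum_mv_t^m$ be the total wealth
and $r_t=v_t^1/W_t$ the relative wealth of this agent.

\begin{definition}
A strategy of agent 1 is \emph{survival} if $\inf_{t\ge0}r_t>0$ a.s.\ for all
initial wealth and all strategies of the other agents.
\end{definition}

\citet{Zh21} derives survival from \emph{relative growth optimality}, which
means that $\ln r_t$ is a submartingale. With long-lived assets, a
simultaneous-move strategy cannot in general have this property.

\begin{example}
\label{ex-no-rgo}
Take a deterministic market with two agents, $A_t=\{0\}$,
$Y_t=\delta_t=(1,1)$, $\rho_t=0.9$ and $r_0=0.01$. By symmetry, suppose that
$\beta_0^{1,1}\le1/2$. Let agent 2 choose $\beta_0^2=(2/3,1/3)$ and
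$\beta_1^2=(1,0)$. Then $y_0^{1,1}\le0.0076$, $y_0^{1,2}\le0.031$ and $W_1=20$.
At time 1 the two prices are at most $0.9W_1$ and $0.9r_1W_1$. Hence
$r_1\le0.0076\cdot0.95+0.031(0.05+0.9r_1)$. This gives $r_1<r_0$ whatever
agent 1 does.
\end{example}

\subsection{Construction of a survival strategy}

\begin{definition}
A \emph{reference market} is an adapted sequence
$(\hat W_t,\hat\alpha_t,\hat\beta_t)_{t\ge0}$ with $\hat W_t>0$ and
$\hat h_t=(\hat\alpha_t,\hat\beta_t)\in C_t$ that satisfies the following
relations for all $t\ge0$, where $\hat p_t=\rho_t\hat W_t\hat\beta_t$ and
$\hat F_{t+1}=Y_{t+1}+\delta_{t+1}\hat p_{t+1}$:
\begin{gather}
\hat W_{t+1}=\rho_t\hat W_t\s{\hat\alpha_t}{X_{t+1}}+|\hat F_{t+1}|,\label{E1}\\
\hat\beta_t=\E_t\frac{\hat F_{t+1}}{\hat W_{t+1}},\label{E2}\\
\E_t\frac{\rho_t\hat W_t\s\alpha{X_{t+1}}}{\hat W_{t+1}}\le\s e\alpha
\quad\text{for every $\F_t$-measurable $\alpha\in A_t$}.\label{E3}
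\end{gather}
\end{definition}

Equation \eqref{E1} describes the total wealth when everybody uses $\hat h$.
Relations \eqref{E2} and \eqref{E3} make $\hat h$ growth optimal at the
resulting prices. Since $\hat F_{t+1}$ contains $\hat\beta_{t+1}$, this is a
coupled forward--backward system on an infinite horizon.

\begin{theorem}
\label{th-existence}
Under \ref{A1}--\ref{A4}, for every $w>0$ there is a reference market with
$\hat W_0=w$. The sequences $\hat W_t$ and $\hat\beta_t$ are uniquely determined
by $w$.
\end{theorem}

\begin{theorem}
\label{th-main}
Assume \ref{A1}--\ref{A4}. Let agent 1 use the basic strategy $\hat h$ of a
reference market with any non-random $\hat W_0>0$, and put
\[
G_t=\psi(W_t/\hat W_t)-\ln r_t\ge0.
\]
Then the following claims hold for all initial wealth and all strategies of the
other agents.

(a) With probability one,
\[
0<\inf_{t\ge0}\frac{v_t^1}{\hat W_t}\le\sup_{t\ge0}\frac{W_t}{\hat W_t}<\infty.
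\]
In particular, $\hat h$ is a survival strategy.

(b) $\E G_\tau\le G_0/(1-\kappa)$ for every finite stopping time $\tau$.
Moreover, $G_t$ converges a.s.\ to a limit $G_\infty$ with $\E G_\infty\le G_0$.

(c) With probability one,
$\sum_{t\ge0}\|p_t-\hat p_t\|^2/(\rho_t\hat W_t)^2<\infty$.
\end{theorem}

An agent who knows the initial total wealth can take $\hat W_0=W_0$. Then (b)
gives
\[
\E\ln r_\tau\ge\frac{\ln r_0}{1-\kappa},\qquad
\E\liminf_{t\to\infty}\ln r_t\ge\ln r_0 .
\]
So a loss of the kind seen in Example~\ref{ex-no-rgo} is recovered in the long
run, in the sense of the expected logarithm.

Claim (a) identifies the best growth of absolute wealth that can be guaranteed.
The strategy $\hat h$ ensures that $\inf_tv_t^1/\hat W_t>0$. No strategy can
ensure a higher order, because $\sup_tv_t^1/\hat W_t<\infty$ as soon as one
competitor uses $\hat h$. The choice of $\hat W_0$ does not affect this order,
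as one sees by letting two agents follow two different reference markets.

Let us compare these results with the known ones. If $A_t=\{0\}$, $\delta_t=e$
and $\rho_t=\rho<1$, then $\hat W_t=|Y_t|/(1-\rho)$ for $t\ge1$, and \eqref{E2}
yields the strategy of \citet{Amir11}:
\[
\hat\beta_t=\E_t\sum_{k\ge1}(1-\rho)\rho^{k-1}\frac{Y_{t+k}}{|Y_{t+k}|}.
\]

If $\delta_t=0$ and $\rho_t=1$, then $\hat h_t$ can be taken to be the strategy
of \citet{Zh21} evaluated at $\hat W_t$ instead of $W_t$. In this case
constraints on the endogenous assets can be allowed too.

\begin{proposition}
\label{prop-short}
Consider the model of \citet{Zh21} with its constraints on both types of assets,
and suppose that the constraint sets depend only on the random outcome. Let
$\hat W_t$ and $\hat h_t$ be the total wealth and the realized proportions in a
market where all agents follow the strategy constructed there. Then claims (a)
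and (b) of Theorem~\ref{th-main} hold for the basic strategy $\hat h$, with
$\kappa=0$.
\end{proposition}

The next example shows what is gained by replacing $W_t$ with $\hat W_t$. It is
modeled on \citet[Section~6]{DZ20}, where the conflict between relative growth
optimality and absolute growth was observed.

\begin{example}
Take a deterministic market with two agents, cash ($X_t=1$, $A_t=[0,1]$), no
consumption, and one short-lived asset paying $Y_{t+1}=3/(2t+6)$. Let $W_0=1$
and $v_0^1=1/4$. Suppose agent 1 uses the strategy of \citet{Zh21}, which here is
$\beta_t^1=\min(1,Y_{t+1}/W_t)$, and agent 2 uses
$\beta_t^2=1/2+1/((t+4)(1-r_t))$. By induction, $\beta_t^1=1/2$, $r_t<1/2$, and
\[
W_t=\frac3{t+3},\qquad v_t^1=\frac5{4(t+5)}\to0.
\]
The reference market with $\hat W_0=1$ has $\hat W_t=1$ and
$\hat\beta_t=Y_{t+1}$. Therefore $\hat h$ ensures $\inf_tv_t^1>0$ against every
competitor.
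\end{example}

\subsection{Markets without consumption or dilution}
We now drop \ref{A4} and let $\rho_t=1$, $\delta_t=e$, $N_1=1$, $A_t=[0,1]$.
Prices are still uniquely defined if some agent always keeps all proportions
strictly positive. Indeed, by induction this agent has positive wealth and holds
a positive amount of every asset, so all the sums \eqref{column} are less than
one. Such an agent is present in both parts of the next theorem.

\begin{theorem}
\label{th-boundary}
Let $\rho_t=1$, $\delta_t=e$, $N_1=1$ and $A_t=[0,1]$.

(a) Put $S_t=X_1\cdots X_t$ and $H_t=1+\sum_{k=1}^t|Y_k|/S_k$. If
$H_\infty<\infty$ a.s., then the following basic strategy is survival:
\[
\hat\alpha_t=\frac12\E_t\frac{H_t}{H_\infty},\qquad
\hat\beta_t^n=\frac1{2N_2}+\frac12\E_t\biggl(\frac1{H_\infty}
\sum_{k>t}\frac{Y_k^n}{S_k}\biggr).
\]

(b) Let the market be deterministic, with $M=2$, $N_2=1$ and $X_t=Y_t=1$. For
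any initial wealth and any simultaneous-move strategy of agent 1, there is a
sequence of proportions $\alpha_t^2\in(0,1)$ of agent 2 for which
$\inf_tr_t=0$.
\end{theorem}

\section{Proofs of the main results}
\label{sec-proofs}

\subsection{Auxiliary results on one-period equilibria}
The function $D$ is lower semicontinuous, convex and positively homogeneous,
hence subadditive. For positive numbers, $D(v,v')=v\psi(v'/v)$. From
$\ln z\le2(\sqrt z-1)$ we get $D(x,y)\ge\sum_n(\sqrt{x^n}-\sqrt{y^n})^2$, so
\begin{equation}
\|x-y\|^2\le2(|x|+|y|)D(x,y).\label{pinsker}
\end{equation}
Subadditivity and the bound $\rho_t\delta_t^n\le\kappa$ give, for $v,v'>0$ and
$\beta,\beta'\ge0$,
\begin{equation}
D(Y_t+\rho_tv\delta_t\beta,\;Y_t+\rho_tv'\delta_t\beta')
\le D(\rho_tv\delta_t\beta,\;\rho_tv'\delta_t\beta')
\le\kappa v\,D\Bigl(\beta,\frac{v'}v\beta'\Bigr).\label{resale}
\end{equation}

In the rest of this subsection $t$ is fixed, and $X=X_{t+1}$, $Y=Y_{t+1}$. A
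\emph{one-period equilibrium} is a tuple $(w,\alpha,\beta,F,V)$ in which $w>0$
and $(\alpha,\beta)\in C_t$ are $\F_t$-measurable, $F\in\R_+^{N_2}$ and $V>0$
are $\F_{t+1}$-measurable, and, with $b=\rho_tw$,
\[
V=b\s\alpha X+|F|,\qquad \beta=\E_t\frac FV,\qquad
\E_t\frac{b\s{\alpha'}X}V\le\s e{\alpha'}
\]
for all $\F_t$-measurable $\alpha'\in A_t$. Note that $F^n=0$ a.s.\ on
$\{\beta^n=0\}$.

The first lemma compares such an equilibrium with a market that has $u$ times as
much wealth, other proportions, and other payoffs.

\begin{lemma}
\label{lem-compare}
Let $(w,\alpha,\beta,F,V)$ be a one-period equilibrium and $b=\rho_tw$. Let
$u>0$ and $(\alpha',\beta')\in C_t$ be $\F_t$-measurable. Let $F'\ge0$ be
$\F_{t+1}$-measurable with $D(F,F')<\infty$, and put $V'=ub\s{\alpha'}X+|F'|$.

(a) Suppose $D(\beta,\beta')<\infty$, and let
$R=b\s\alpha X+\sum_{n:\beta^n>0}\beta^nF'^n/(u\beta'^n)$. Then $R>0$ and
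\[
\E_t\biggl(\frac{V'}V-\ln\frac RV-\frac{D(F,F')}V\biggr)\le u-D(\beta,u\beta').
\]

(b) Suppose $(uw,\alpha',\beta',F',V')$ is also a one-period equilibrium. Then
$D(\beta,\beta')<\infty$ and
\[
\E_t\biggl(\psi\Bigl(\frac{V'}V\Bigr)-\frac{D(F,F')}V\biggr)
\le\psi(u)-D(\beta,u\beta').
\]
\end{lemma}

\begin{proof}
(a) Let $I=\{n:F^n>0\}$. Almost surely, $\beta^n$, $\beta'^n$ and $F'^n$ are
positive for $n\in I$. We have
\[
\frac RV\ge\frac{b\s\alpha X}V\cdot1+
\sum_{n\in I}\frac{F^n}V\cdot\frac{\beta^nF'^n}{u\beta'^nF^n}.
\]
The right-hand side is a convex combination of positive numbers. Thus $R>0$, and
by concavity of the logarithm
\[
\ln\frac RV\ge\sum_{n\in I}\frac{F^n}V
\Bigl(\ln\frac{\beta^n}{u\beta'^n}-\ln\frac{F^n}{F'^n}\Bigr).
\]
Since $D(F,F')=\sum_{n\in I}F^n\ln(F^n/F'^n)-|F|+|F'|$, it follows that
\begin{equation}
\frac{V'}V-\ln\frac RV-\frac{D(F,F')}V\le\xi:=
\frac{ub\s{\alpha'}X}V+\sum_{n:\beta^n>0}\frac{F^n}V
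\Bigl(1+\ln\frac{u\beta'^n}{\beta^n}\Bigr).\label{xi}
\end{equation}
The variable $\xi$ is conditionally integrable. Using
$\s e{\alpha'}=1-|\beta'|$, we get
\[
\E_t\xi\le u\s e{\alpha'}+|\beta|-\sum_{n:\beta^n>0}\beta^n
\ln\frac{\beta^n}{u\beta'^n}=u-D(\beta,u\beta').
\]

(b) On $\{\beta'^n=0\}$ we have $F'^n=0$, hence $F^n=0$, hence $\beta^n=0$. So
$D(\beta,\beta')<\infty$ and (a) applies. The conditions for the second
equilibrium give $\E_t(uR/V')\le\s e\alpha+|\beta|=1$. It remains to take the
conditional expectation in
\[
\psi\Bigl(\frac{V'}V\Bigr)-\frac{D(F,F')}V
\le\xi-1-\ln u+\ln\frac{uR}{V'}
\le\xi-1-\ln u+\Bigl(\frac{uR}{V'}-1\Bigr).\qedhere
\]
\end{proof}

The second lemma selects the portfolio of exogenous assets. For
$\Lambda(z)=z$, its conclusion is contained in \citet[Lemmas~1 and~2]{Zh21}.

\begin{lemma}
\label{lem-alpha}
Let $\Lambda$ be an $\F_{t+1}$-measurable random continuous function on
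$(0,\infty)$ with $z\le\Lambda(z)\le z/(1-\kappa)$, and let $b>0$ be
$\F_t$-measurable. Put $\ell(\alpha)=b\s\alpha X+|Y|$. Then there is an
$\F_t$-measurable $\alpha\in A_t$ such that $\ell(\alpha)>0$ and
\[
\E_t\frac{b\s{\alpha'}X}{\Lambda(\ell(\alpha))}\le\s e{\alpha'}
\]
for all $\F_t$-measurable $\alpha'\in A_t$, with equality for $\alpha'=\alpha$.
\end{lemma}

\begin{proof}
We compute $\E_t$ by a regular conditional distribution of $(X,Y,\Lambda)$,
which takes values in a Polish space, and argue for a fixed outcome outside a
null set. By \ref{A1}--\ref{A3} and separability, with conditional probability
one we have $\ell\ge0$ on $\pA_t$ and $\ell^*:=\max_{\pA_t}\ell>0$. Define
\[
J(\alpha)=-\E_t\int_{\ell(\alpha)}^{\ell^*}\frac{dz}{\Lambda(z)}-\s e\alpha,
\qquad\alpha\in\pA_t.
\]
The inner integral is a continuous function of $\alpha$ with values in
$[0,\infty]$, and it is infinite when $\ell(\alpha)=0$. By Fatou's lemma, $J$ is
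upper semicontinuous.

Let $\alpha^0$ be a point in the relative interior of $\pA_t$. For some
$\eta>0$, we have $\alpha^0+\eta(\alpha^0-\alpha)\in\pA_t$ for all
$\alpha\in\pA_t$. Since $\ell$ is affine and non-negative, this gives
$\ell(\alpha^0)\ge c\ell^*$ with $c=\eta/(1+\eta)$. Hence
$J(\alpha^0)\ge\ln c-1$. So $J$ attains a finite maximum at some $\alpha$, and
$\ell(\alpha)>0$ with conditional probability one.

The function $-J$, extended by $+\infty$ outside $\pA_t$, is jointly measurable
in the outcome and in $\alpha$, and lower semicontinuous in $\alpha$. As $\F_t$
is complete, the maximizer can be chosen $\F_t$-measurable
\citep[Corollary~14.34 and Theorem~14.37]{RW98}.

For $\alpha'\in\pA_t$ and $0<\epsilon\le1/2$, let
$\alpha_\epsilon=\alpha+\epsilon(\alpha'-\alpha)$. Then
$\ell(\alpha_\epsilon)\ge(1-\epsilon)\ell(\alpha)$, so
\[
\frac1\epsilon\int_{\ell(\alpha)}^{\ell(\alpha_\epsilon)}\frac{dz}{\Lambda(z)}
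\ge\frac{\ln(1-\epsilon)}\epsilon\ge-2.
\]
Since $J(\alpha_\epsilon)\le J(\alpha)$, Fatou's lemma as $\epsilon\to0$ yields
\begin{equation}
\E_t\frac{b\s{\alpha'-\alpha}X}{\Lambda(\ell(\alpha))}\le\s e{\alpha'-\alpha}.
\label{foc}
\end{equation}
By \ref{A3}, this extends to all $\alpha'\in A_t$.

Let $\mu=\E_t(b\s\alpha X/\Lambda(\ell(\alpha)))\in[0,1]$. Taking $\alpha'=0$
gives $\mu\ge\s e\alpha$. The reverse inequality is clear if $\s e\alpha=1$.
Otherwise it follows by taking $\alpha'=(1+\epsilon)\alpha$ with small
$\epsilon>0$. Adding $\mu=\s e\alpha$ to \eqref{foc} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th-existence}}
We may assume that $\kappa>0$. Let $c_0=-\ln(1-\kappa)$ and
$\Sigma=\{\beta\in\R_+^{N_2}:|\beta|\le1\}$. For $w,w'>0$ and
$\beta,\beta'\in\Sigma$, define the lower semicontinuous function
\[
\Phi(w,\beta;w',\beta')=D(\beta,u\beta')-\psi(u),\qquad u=w'/w.
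\]
By \eqref{pinsker}, for $c\ge0$,
\begin{equation}
\Phi(w,\beta;w',\beta')\le c\quad\Longrightarrow\quad
\|\beta-\beta'\|\le|u-1|+\sqrt{2(1+u)(\psi(u)+c)}.\label{modulus}
\end{equation}

\textit{Step 1: a backward contraction.}
Consider two one-period equilibria $(w,\alpha,\beta,F,V)$ and
$(w',\alpha',\beta',F',V')$ at time $t$ with payoffs
\[
F=Y_{t+1}+\rho_{t+1}V\delta_{t+1}\beta_+,\qquad
F'=Y_{t+1}+\rho_{t+1}V'\delta_{t+1}\beta'_+,
\]
where $\beta_+,\beta'_+$ are random elements of $\Sigma$. Write
$\Phi=\Phi(w,\beta;w',\beta')$, $\Phi_+=\Phi(V,\beta_+;V',\beta'_+)$ and
$U=V'/V$. If $\Phi_+<\infty$, then \eqref{resale} and
Lemma~\ref{lem-compare}(b) give
\begin{equation}
\Phi\le\E_t\bigl(\kappa D(\beta_+,U\beta'_+)-\psi(U)\bigr)
=\E_t\bigl(\kappa\Phi_+-(1-\kappa)\psi(U)\bigr).\label{key}
\end{equation}
If $\beta_+=0$, the integrand is at most $\kappa U-\psi(U)\le c_0$. Thus, for
every constant $c\ge0$,
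\begin{equation}
\Phi_+\le c\ \Longrightarrow\ \Phi\le\kappa c,\qquad\qquad
\beta_+=0\ \Longrightarrow\ \Phi\le c_0.\label{contraction}
\end{equation}

\textit{Step 2: solving one period.}
We look for $\hat\beta_t$ as a function of $\hat W_t$. For random continuous
functions $B,B'\colon(0,\infty)\to\Sigma$, let
\[
\Delta(B,B')=\operatorname*{ess\,sup}\ \sup_{w,w'>0}\Phi(w,B(w);w',B'(w')).
\]
By lower semicontinuity, the inner supremum may be taken over rational $w,w'$.
Taking $w=w'$ shows that $\Delta\ge0$ and
\begin{equation}
\sup_w\|B(w)-B'(w)\|^2\le4\Delta(B,B').\label{uniform}
\end{equation}
Let $\RR_t$ be the class of $\F_t$-measurable $B$ with $\Delta(B,B)=0$. It
contains $B=0$. For $B\in\RR_{t+1}$, call a one-period equilibrium
$(w,\alpha,\beta,F,V)$ at time $t$ a \emph{$B$-step from $w$} if
$F=Y_{t+1}+\rho_{t+1}V\delta_{t+1}B(V)$.

We claim that a $B$-step exists from every $\F_t$-measurable $w>0$. Consider
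\[
\lambda(v)=v-\rho_{t+1}v\s{\delta_{t+1}}{B(v)}.
\]
This function is continuous, and $(1-\kappa)v\le\lambda(v)\le v$. If
$\lambda(v)=\lambda(v')$, then subadditivity of $D$, \eqref{resale} and
$\Delta(B,B)=0$ imply
\[
v\psi(v'/v)=D(v,v')\le
D\bigl(\rho_{t+1}v\delta_{t+1}B(v),\,\rho_{t+1}v'\delta_{t+1}B(v')\bigr)
\le\kappa v\psi(v'/v),
\]
so $v=v'$. Hence $\lambda$ is a.s.\ an increasing homeomorphism of $(0,\infty)$,
and its inverse $\Lambda$ satisfies the conditions of Lemma~\ref{lem-alpha}.
Take $\alpha$ from that lemma with $b=\rho_tw$, and set
\[
V=\Lambda(\ell(\alpha)),\qquad F=Y_{t+1}+\rho_{t+1}V\delta_{t+1}B(V),\qquad
\beta=\E_t(F/V).
\]
The identity $\lambda(V)=\ell(\alpha)$ reads $V=b\s\alpha{X_{t+1}}+|F|$. The
equality in Lemma~\ref{lem-alpha} then gives $\s e\alpha+|\beta|=1$. This proves
the claim.

\textit{Step 3: the backward operator.}
Fix $B\in\RR_{t+1}$. By \eqref{contraction} with $c=0$, any two $B$-steps
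satisfy $\Phi\le0$. Choose a $B$-step from each rational $w>0$. By
\eqref{modulus}, their proportions $\beta$ are a.s.\ uniformly continuous as a
function of $\ln w$. Denote the continuous extension by $\Gamma_tB$. By lower
semicontinuity, $\Gamma_tB\in\RR_t$.

Any $B$-step from a random $w$ can be compared with the chosen steps from all
rational $w'$. Letting $w'\to w$ in \eqref{modulus} shows that
\begin{equation}
\beta=(\Gamma_tB)(w)\quad\text{in every $B$-step from $w$}.\label{step}
\end{equation}
Finally, \eqref{contraction} gives, for $B,B'\in\RR_{t+1}$,
\begin{equation}
\Delta(\Gamma_tB,\Gamma_tB')\le\kappa\Delta(B,B'),\qquad
\Delta(\Gamma_t0,\Gamma_tB')\le c_0.\label{gamma}
\end{equation}

\textit{Step 4: existence.}
For a horizon $T$, put $B_T^T=0$ and $B_t^T=\Gamma_tB_{t+1}^T$ for $t<T$. By
\eqref{gamma},
\[
\Delta(B_t^T,B_t^{T'})\le c_0\kappa^{T-t-1},\qquad t<T\le T'.
\]
By \eqref{uniform}, $B_t^T$ converges uniformly to some $B_t$ as $T\to\infty$.
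Lower semicontinuity gives $B_t\in\RR_t$ and
$\Delta(B_t^T,B_t)\le c_0\kappa^{T-t-1}$. Therefore
\[
\Delta(B_t^T,\Gamma_tB_{t+1})\le\kappa\Delta(B_{t+1}^T,B_{t+1})\to0,
\]
so $B_t=\Gamma_tB_{t+1}$.

Now start from $\hat W_0=w$. Given $\hat W_t$, take a $B_{t+1}$-step
$(\hat W_t,\hat\alpha_t,\hat\beta_t,F,V)$ and put $\hat W_{t+1}=V$. By
\eqref{step}, $\hat\beta_t=B_t(\hat W_t)$ for every $t$. Hence
$F=Y_{t+1}+\delta_{t+1}\hat p_{t+1}$, and \eqref{E1}--\eqref{E3} hold.

\textit{Step 5: uniqueness.}
Let $(W'_t,\alpha'_t,\beta'_t)$ be any reference market. Each of its periods is
a one-period equilibrium. Compare period $t$ with a $B_{t+1}^T$-step. Backward
induction using \eqref{contraction} and \eqref{step} shows that, for $t<T$ and
every $\F_t$-measurable $z>0$,
\[
\Phi(z,B_t^T(z);W'_t,\beta'_t)\le c_0\kappa^{T-t-1}.
\]
Taking $z=W'_t$ and $T\to\infty$ gives $\beta'_t=B_t(W'_t)$ for all $t$. Suppose
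that $W'_t=\hat W_t$, and apply \eqref{key} to the two reference markets. Then
$\Phi=0$ and $\Phi_+\le0$, so $\E_t\psi(W'_{t+1}/\hat W_{t+1})=0$. Thus
$W'_{t+1}=\hat W_{t+1}$, and uniqueness follows by induction.\qed

\subsection{Proofs of Theorem~\ref{th-main} and Proposition~\ref{prop-short}}

\begin{proof}[Proof of Theorem~\ref{th-main}]
We first check that $v_t^1>0$ for all $t$. By \eqref{E1} and \ref{A4},
\[
\rho_t\hat W_t\s{\hat\alpha_t}{X_{t+1}}+|Y_{t+1}|\ge(1-\kappa)\hat W_{t+1}>0.
\]
By \eqref{E2}, almost surely $Y_{t+1}^n>0$ implies $\hat\beta_t^n>0$. So if
$v_t^1>0$, at least one term in \eqref{wealth} is positive, and all terms are
non-negative.

Let $(\bar\alpha_t,\bar\beta_t)=\sum_m(v_t^m/W_t)h_t^m\in C_t$ be the
proportions of the whole market, and put
\[
u_t=W_t/\hat W_t,\qquad d_t=D(\hat\beta_t,u_t\bar\beta_t).
\]
Then $p_t=\rho_t\hat W_tu_t\bar\beta_t$ and $G_t=u_t-1-\ln(v_t^1/\hat W_t)$.

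Next we bound $d_t$ by $G_t$. Add the coordinates
$\hat\beta_t^0=\s e{\hat\alpha_t}$ and $\bar\beta_t^0=\s e{\bar\alpha_t}$, so
that both vectors sum to one. For all $n\ge0$ we have
$\bar\beta_t^n\ge r_t\hat\beta_t^n$. Hence
$q_t^n:=r_t\hat\beta_t^n/\bar\beta_t^n\in(0,1]$ whenever $\hat\beta_t^n>0$.
Adding a coordinate does not decrease $D$, so
\begin{equation}
d_t\le\psi(u_t)+\sum_{n\ge0}\hat\beta_t^n\ln\frac{\hat\beta_t^n}{\bar\beta_t^n}
=G_t+\sum_{n\ge0}\hat\beta_t^n\ln q_t^n\le G_t<\infty,\label{d-G}
\end{equation}
where terms with $\hat\beta_t^n=0$ are omitted.

Apply Lemma~\ref{lem-compare}(a) to the equilibrium
$(\hat W_t,\hat\alpha_t,\hat\beta_t,\hat F_{t+1},\hat W_{t+1})$ with
\[
u=u_t,\qquad(\alpha',\beta')=(\bar\alpha_t,\bar\beta_t),\qquad
F'=Y_{t+1}+\delta_{t+1}p_{t+1}.
\]
This is allowed because $d_t<\infty$ and, by \eqref{resale},
$D(\hat F_{t+1},F')\le\kappa\hat W_{t+1}d_{t+1}<\infty$. In the notation of the
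lemma, \eqref{wealth} gives $v_{t+1}^1=(v_t^1/\hat W_t)R$ and $W_{t+1}\le V'$.
Therefore
\[
G_{t+1}-\kappa d_{t+1}\le\frac{V'}V-\ln\frac RV-\frac{D(F,F')}V
-1-\ln\frac{v_t^1}{\hat W_t},
\]
and the lemma yields
\begin{equation}
\E_t(G_{t+1}-\kappa d_{t+1})\le G_t-d_t.\label{main-ineq}
\end{equation}

Put $Z_t=G_t-\kappa d_t$. By \eqref{d-G} and \eqref{main-ineq},
\[
0\le(1-\kappa)G_t\le Z_t\le G_t,\qquad \E_tZ_{t+1}\le Z_t-(1-\kappa)d_t.
\]
Thus $Z_t$ is a non-negative supermartingale with $Z_0\le G_0$, and
$\E\sum_td_t\le G_0/(1-\kappa)$.

Since $Z_t$ converges, $\sup_tG_t<\infty$. Both terms of $G_t$ are non-negative,
so $r_t$ is bounded away from zero and $u_t$ is bounded away from zero and
infinity. This proves (a). Optional stopping gives the first part of (b). As
$d_t\to0$, we have $G_t\to Z_\infty$, and $\E Z_\infty\le G_0$ by Fatou's lemma.
Finally, \eqref{pinsker} gives
\[
\frac{\|p_t-\hat p_t\|^2}{(\rho_t\hat W_t)^2}
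=\|u_t\bar\beta_t-\hat\beta_t\|^2\le2(1+u_t)d_t,
\]
which implies (c).
\end{proof}

\begin{remark}
For short-lived assets, one can restart the reference market from
$\hat W_t=W_t$ at every step. Then \eqref{main-ineq} with $\kappa=0$ implies
$\E_t\ln r_{t+1}\ge\ln r_t$, which is the inequality in the main theorem of
\citet{Zh21}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop-short}]
Let $\tilde Y_{t+1}$ be $Y_{t+1}$ with zeros in place of the payoffs of the
assets that cannot be bought at time $t$. We use three facts from
\citet[Lemmas~2, 3 and Theorem~2]{Zh21}. First,
$\hat W_{t+1}=\hat W_t\s{\hat\alpha_t}{X_{t+1}}+|\tilde Y_{t+1}|>0$. Second,
$\tilde Y_{t+1}^n=0$ on $\{\hat\beta_t^n=0\}$. Third, all admissible proportions
$(\alpha',\beta')$ satisfy
\[
\E_t\frac{\hat W_t\s{\alpha'}{X_{t+1}}+
\sum_{n:\hat\beta_t^n>0}\beta'^n\tilde Y_{t+1}^n/\hat\beta_t^n}{\hat W_{t+1}}\le1.
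\]
The first two facts give $v_t^1>0$ as before. They are also all that is needed
for the pointwise bound \eqref{xi} with $F=F'=\tilde Y_{t+1}$, $u=u_t$ and
$(\alpha',\beta')=(\bar\alpha_t,\bar\beta_t)$. The third fact and the inequality
$1+\ln z\le z$ give $\E_t\xi\le u_t$. As in the preceding proof,
$G_{t+1}\le\xi-1-\ln(v_t^1/\hat W_t)$, so $\E_tG_{t+1}\le G_t$. Thus $G_t$ is a
non-negative supermartingale, and both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th-boundary}}

\textit{Proof of claim (a).}
The stated proportions are positive and sum to one. Put
$\hat W_t=2S_t/\E_t(1/H_\infty)$. Then $\hat W_t\hat\alpha_t=S_tH_t$, so
\[
\hat W_t\hat\alpha_tX_{t+1}+|Y_{t+1}|=S_{t+1}H_{t+1}=\hat W_{t+1}-|\hat p_{t+1}|,
\]
which is \eqref{E1}. The tower property gives
$\hat\beta_t=\E_t(Y_{t+1}/\hat W_{t+1}+\hat\beta_{t+1})$ and
$\E_t(\hat W_tX_{t+1}/\hat W_{t+1})=1$, which are \eqref{E2} and \eqref{E3}.

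Since $\hat\alpha_t>0$, we have $v_t^1>0$. Apart from this positivity, the
derivation of \eqref{d-G} and \eqref{main-ineq} did not use $\kappa<1$, so both
hold with $\kappa=1$. Hence $Z_t=G_t-d_t$ is a non-negative supermartingale on
each of the sets $\{Z_0\le c\}$. Together with \eqref{d-G}, this gives
\[
\sup_t\sum_{n\ge0}\hat\beta_t^n\ln\frac1{q_t^n}\le\sup_tZ_t<\infty.
\]
Here $\hat\beta_t^n\ge1/(2N_2)$ for $n\ge1$. The coefficient
$\hat\beta_t^0=\hat\alpha_t$ is positive and tends to $1/2$ by martingale
convergence. So all the $q_t^n$ are bounded away from zero. It remains to note
that $r_t=\sum_{n\ge0}\bar\beta_t^nq_t^n\ge\min_nq_t^n$.

\medskip\noindent
\textit{Proof of claim (b).}
Given the history before time $t$, the proportion $\gamma_t=\alpha_t^1$ is a
known number. Let $K_t>0$ be the total cash held after trading at time $t$.
Since $K_t+p_t=W_t=K_{t-1}+1+p_t$, we have $K_t=K_0+t$. Let $x_t,y_t\in[0,1)$ be
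the shares of agent 1 in the cash and in the asset after trading. Before trading
at time $t\ge1$, this agent's share of the cash is
\[
x_t^-=(K_{t-1}x_{t-1}+y_{t-1})/K_t<1,
\]
and $v_t^1=x_t^-K_t+y_{t-1}p_t$. With $s=K_t/p_t$, we obtain
\begin{equation}
x_t=\gamma_t(x_t^-+y_{t-1}/s),\qquad
y_t=(1-\gamma_t)(y_{t-1}+sx_t^-)=y_{t-1}-s(x_t-x_t^-).\label{trade}
\end{equation}
Agent 2 can enforce any $s>0$ for which \eqref{trade} gives $x_t<1$ and $y_t<1$.
Indeed, at the price $K_t/s$ the remaining cash and the remaining part of the
asset are worth exactly the wealth of agent 2. The proportions of this portfolio
lie in $(0,1)$ and clear the market, and the clearing price is unique.

It suffices to show that, for every $\epsilon\in(0,1)$, agent 2 can extend any
finite history so that $r_t<\epsilon$ at some later time. Doing so successively
for $\epsilon=1/2,1/3,\ldots$ proves the claim. Suppose, to the contrary, that
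some history up to time $t_0$ has $r_t\ge\epsilon$ for all $t>t_0$ in all its
extensions. We draw three conclusions, each valid in every extension.

First, we have $r_t=\bar\alpha_tx_t^-+\bar\beta_ty_{t-1}$, where
$\bar\alpha_t\le r_t+\alpha_t^2$ and $\bar\beta_t\le r_t+\beta_t^2$. Hence
$r_t(1-y_{t-1})\le x_t^-+\beta_t^2$ and $r_t(1-x_t^-)\le y_{t-1}+\alpha_t^2$.
Agent 2 is free to make either $\beta_t^2$ or $\alpha_t^2$ arbitrarily small, so
\begin{equation}
x_t^-\ge\epsilon(1-y_{t-1}),\qquad y_{t-1}\ge\epsilon(1-x_t^-),\qquad t>t_0.
\label{floor}
\end{equation}
In particular, $x_t^->0$ and $y_{t-1}>0$. Also $\gamma_t<1$, since otherwise
$y_t=0$.

Second, if $\gamma_t>0$, agent 2 can enforce any value $x_t\in[x_t^-,1)$ by
choosing $s=\gamma_ty_{t-1}/(x_t-\gamma_tx_t^-)\ge\gamma_ty_{t-1}$. By
\eqref{trade}, this results in
\begin{equation}
y_t\le y_{t-1}\bigl(1-\gamma_t(x_t-x_t^-)\bigr).\label{erosion}
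\end{equation}

Third, fix $\bar y\in(y_{t_0},1)$, and put $\sigma=(1-\bar y)/2$ and
$\gamma_*=\epsilon\sigma^2/4$. Choose $t_1>t_0$ with
$1/K_{t_1}\le\epsilon\sigma/2$. Then $\gamma_t\ge\gamma_*$ whenever $t\ge t_1$
and $y_{t-1}\le\bar y$. Otherwise the choice $s=\sigma$ would give
$x_t\le2\gamma_t/\sigma<\epsilon\sigma/2$ and $y_t\le1-\sigma$. This would imply
$x_{t+1}^-\le x_t+1/K_{t+1}<\epsilon(1-y_t)$, contradicting \eqref{floor}.

Now let agent 2 act as follows. Before time $t_1$, keep $y_t<\bar y$. This is
achieved by enforcing $x_t=x_t^-$ if $\gamma_t>0$, and by choosing $s$ small if
$\gamma_t=0$. At time $t_1$, fix $\theta$ with
$\max(x_{t_1}^-,\bar y)<\theta<1$, and from then on enforce $x_t=\theta$. By
induction this is always possible: for $t\ge t_1$ we have $y_t\le\bar y$,
$\gamma_{t+1}\ge\gamma_*$, and
$x_{t+1}^-=\theta-(\theta-y_t)/K_{t+1}<\theta$. Then \eqref{erosion} gives
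\[
y_{t+1}\le y_t\Bigl(1-\frac{\gamma_*(\theta-\bar y)}{K_0+t+1}\Bigr),
\qquad t\ge t_1,
\]
so $y_t\to0$. But \eqref{floor} requires $y_t\ge\epsilon(1-\theta)$, which is a
contradiction.\qed

\end{document}
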